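\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,algorithm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\title{A Fourth-Root Threshold for Projection-Based Recovery\\ of Clusters in Sparse Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $T_0$ is a direct sum of $k \geq 2$ irreducible stochastic matrices of order at most $s$, with at most $d \leq s$ nonzero entries per row. We observe a stochastic matrix $T$ with $\|T - T_0\|_2 \leq \delta\sigma$, where $\sigma$ is the least nonzero singular value of $I - T_0$. Cole recovered the clusters of $T_0$ from the projection onto the bottom $k$ right singular vectors of $I - T$ when $\delta = O(s^{-1/2})$. How much more can \emph{any} algorithm tolerate if it sees only this projection and its left counterpart? For all $d$ above an absolute constant, we show that the threshold for exact recovery is
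\[\Theta\left(\min\left\{\frac1{s^{1/4}},\ \frac1{\sqrt d\,\log_2(4s/d)}\right\}\right),\]
and that this order is attained in polynomial time. Thus Cole's bound is optimal for dense chains. For bounded $d$ it improves to $s^{-1/4}$ and no further, even though $T$ itself then yields the clusters for a small constant $\delta$. The obstruction is an explicit pair of bounded-degree chains with different clusters and identical projections. The matching algorithm rests on a one-sided entrywise bound for the pseudoinverse of a nonsymmetric Laplacian.
\end{abstract}

\section{Introduction}

This note asks how much the singular subspaces of a Markov chain's Laplacian reveal about its clusters. Fritzsche et al.~\cite{fritzsche} proposed finding clusters from singular vectors of the transition matrix $T$, and Tifenbach~\cite{tifenbach} gave counterexamples to parts of their theory. Cole and Kirkland~\cite{colekirkland} turned instead to the Laplacian $I - T$. Cole~\cite{cole} then proved a recovery guarantee for the projection onto its bottom singular subspace, and asked whether that guarantee is optimal.

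We use the model of~\cite{cole}, keeping track of one more parameter, the out-degree. Let $1 \leq d \leq s$ and $0 < \delta < \frac12$. An \emph{$(s, d, \delta)$-instance} is a pair of $n \times n$ stochastic matrices $T_0, T$ with the following properties. Up to an ordering of the states, $T_0$ is a direct sum of $k$ irreducible stochastic matrices, $2 \leq k < n$, whose index sets (the \emph{clusters}) have size at most $s$. Each row of $T_0$ has at most $d$ nonzero entries. Finally,
\[\|T - T_0\|_2 \leq \delta\sigma, \qquad \text{where } \sigma := \sigma_{n-k}(I - T_0).\]
The matrix $T$ need not be sparse, and $d = s$ places no sparsity condition on $T_0$ either. In the notation of~\cite{cole}, $\delta$ is a bound on $x\|E\|_2/\sigma_{n-k}$, and exact recovery is proved there for $\delta = O(s^{-1/2})$.

Call an algorithm \emph{projection-based} if it sees $T$ only through the two orthogonal projections onto the left and right singular subspaces for the $k$ smallest singular values of $I - T$. It may know $s$, $d$ and $\delta$, and its running time is unrestricted. We prove the following for $d_1 \leq d \leq s$, where $d_1$, $c$ and $C$ are absolute constants.
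\begin{itemize}
\item \textbf{The threshold for exact recovery} (Sections~\ref{sec:upper} and~\ref{sec:lower}). The supremum $\delta^*(s, d)$ of those $\delta$ for which some projection-based algorithm recovers the clusters of every $(s, d, \delta)$-instance satisfies
\begin{equation}\label{eqn:main}
\delta^*(s, d) = \Theta\left(\min\left\{\frac1{s^{1/4}},\ \frac1{\sqrt d\,\log_2(4s/d)}\right\}\right).
\end{equation}
Our algorithm runs in polynomial time and allows any number of clusters, of unequal sizes. Our lower bounds need only two clusters of equal size.

\item \textbf{The error above the threshold} (Sections~\ref{sec:upper} and~\ref{sec:lower}). In the range $Cs^{-1/4} \leq \delta \leq c/(\sqrt d\log_2(4s/d))$, the best projection-based algorithm misclassifies a $\Theta(\delta^4)$ fraction of the states in the worst case.

\item \textbf{The cost of using projections} (Section~\ref{sec:cuts}). For algorithms which see all of $T$, the threshold for exact recovery is $\Theta(d^{-1/2})$.
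\end{itemize}
For bounded $d$ there are therefore three different scales. The distance test of~\cite{cole} breaks down at $\delta = \Theta(s^{-1/2})$ (Section~\ref{sec:distance}), the projections stop determining the clusters at $\Theta(s^{-1/4})$, and $T$ stops determining them at $\Theta(1)$.

The exponent $\frac14$ has the following explanation. To first order in $\delta$, an entry of a projected cluster indicator can move by about $\delta\sqrt s$. In a sparse chain, however, such a large move can only carry a state \emph{away} from the other clusters. The second-order term, of size $\delta^2\sqrt s$, obeys no such restriction.

Besides~\cite{cole}, the closest results we know are the following. Sinop~\cite{sinop} rounds a subspace to $k$ sets with a relative error that does not depend on $k$. Here this error is $O(\delta)$, and we use his output as a starting point. Boedihardjo, Deng and Strohmer~\cite{bds} prove an entrywise perturbation bound for Laplacians of \emph{undirected} graphs which loses only a logarithmic factor. Their key estimate is false for general Markov chains, and Section~\ref{sec:onesided} shows that one half of it survives. Chatterjee~\cite{chatterjee} also relates the behaviour of a nonreversible chain to a singular value of its Laplacian, but in the inner product weighted by the stationary distribution. Our inner product is unweighted, as in~\cite{cole}, and we assume nothing about the stationary distributions.

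\subsection{Notation}

\begin{itemize}
\item $S_1, \ldots, S_k$ -- the clusters. $\1_S$ is the indicator vector of a set $S$, and $\1$ is the all-ones vector. Inequalities between vectors or matrices are entrywise.
\item $E := T - T_0$, $L_0 := I - T_0$ and $L := I - T = L_0 - E$.
\item $\sigma_1(A) \geq \sigma_2(A) \geq \ldots$ -- the singular values of $A$; $A^\dagger$ -- its Moore--Penrose inverse.
\item $P^L(T)$, $P^R(T)$ -- the left and right projections described above. They are well defined because Weyl's inequalities give $\sigma_{n-k+1}(L) \leq \delta\sigma < (1 - \delta)\sigma \leq \sigma_{n-k}(L)$.
\item $Q := P^R(T)$ and $P := P^R(T_0)$. The matrix $P$ averages a vector over each cluster.
\item A labelling of the states \emph{misclassifies} $m$ states if it disagrees with the clusters in $m$ places under the best matching of labels to clusters.
\item $c$, $C$ -- positive absolute constants, which may change between statements. We make no attempt to optimize them.
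\end{itemize}
As in~\cite{cole}, we treat the singular value decomposition as an exact operation.

\section{A one-sided bound for the pseudoinverse}\label{sec:onesided}

In this section $W$ is any irreducible stochastic matrix, $\Lambda := I - W$, and $\sigma > 0$ is any number with $\|\Lambda^\dagger\|_2 \leq 1/\sigma$. If $W$ is symmetric of order $p$, then $\|\Lambda^\dagger\ell\|_\infty = O(\|\ell\|_\infty\log p/\sigma)$ by~\cite{bds}. Without symmetry, $\Lambda^\dagger\ell$ can have an entry of order $-\sqrt p/\sigma$ for a vector $0 \leq \ell \leq \1$; see Section~\ref{sec:distance}. We will show that its \emph{positive} entries still satisfy a logarithmic bound. We begin with a maximum principle.

\begin{lemma}\label{lemma:max}
If $z \geq 0$ and $z \neq 0$, then the largest entry of $\Lambda^\dagger z$ occurs in the support of $z$.
\end{lemma}

\begin{proof}
Let $\pi > 0$ be the stationary vector of $W$, and let $g := \Lambda^\dagger z$. The range of $\Lambda$ is $\pi^\perp$, so
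\[\Lambda g = z - \frac{\pi^\top z}{\pi^\top\pi}\,\pi.\]
This vector is strictly negative outside the support of $z$. But if $g_i$ is a largest entry of $g$, then $(\Lambda g)_i = \sum_jW_{ij}(g_i - g_j) \geq 0$.
\end{proof}

Next we split a nonnegative vector into a harmless part and a part with small support. The split solves a discrete obstacle problem, in the spirit of balayage in potential theory. Its existence comes from the standard fixed point argument for variational inequalities~\cite{hs}.

\begin{lemma}\label{lemma:split}
For every $\ell \geq 0$ and $t > 0$ there is a vector $0 \leq z \leq \ell$ such that $\Lambda^\dagger z \leq t\1$ and $\ell - z$ has at most $\|\ell\|_2^2/(\sigma t)^2$ nonzero entries.
\end{lemma}

\begin{proof}
Map the box $\{z : 0 \leq z \leq \ell\}$ to itself by replacing each $z_i$ with the point of $[0, \ell_i]$ nearest to $z_i + t - (\Lambda^\dagger z)_i$. This map is continuous, so by Brouwer's theorem it has a fixed point $z$. Writing $g := \Lambda^\dagger z$, the fixed point equation gives
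\[z_i > 0 \ \Longrightarrow\ g_i \leq t, \qquad\qquad z_i < \ell_i \ \Longrightarrow\ g_i \geq t.\]
The first implication and Lemma~\ref{lemma:max} show that $g \leq t\1$; this is also true if $z = 0$. By the second, the number of indices with $z_i < \ell_i$ is at most $\|g\|_2^2/t^2$, and $\|g\|_2 \leq \|z\|_2/\sigma \leq \|\ell\|_2/\sigma$.
\end{proof}

\begin{theorem}\label{thm:onesided}
Let $\gamma > 0$ and $m \geq 1$. If $0 \leq \ell \leq \gamma\1$ and $\|\ell\|_2^2 \leq \gamma^2m$, then
\[\Lambda^\dagger\ell \leq \frac\gamma\sigma\log_2(4m)\,\1.\]
\end{theorem}

\begin{proof}
Put $t := 2\gamma/\sigma$ and $\ell^{(0)} := \ell$. Given $\ell^{(r)}$, obtain $z^{(r)}$ from Lemma~\ref{lemma:split} and set $\ell^{(r+1)} := \ell^{(r)} - z^{(r)}$. If $\|\ell^{(r)}\|_2^2 \leq \gamma^2m4^{-r}$, then $\ell^{(r+1)}$ has at most $m4^{-r-1}$ nonzero entries. These lie in $[0, \gamma]$, so $\|\ell^{(r+1)}\|_2^2 \leq \gamma^2m4^{-r-1}$. By induction, for $R := \lfloor\log_4m\rfloor + 1$ the vector $\ell^{(R)}$ has at most $m4^{-R} < 1$ nonzero entries, i.e.\ it vanishes. Hence
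\[\Lambda^\dagger\ell = \sum_{r=0}^{R-1}\Lambda^\dagger z^{(r)} \leq Rt\,\1 \leq \frac\gamma\sigma(\log_2m + 2)\,\1.\qedhere\]
\end{proof}

\section{Recovery from the right projection}\label{sec:upper}

Fix an $(s, d, \delta)$-instance. We need the first-order term of $Q - P$, with a bound on the remainder. The first claim below is a case of Wedin's theorem~\cite{wedin}.

\begin{lemma}\label{lemma:expansion}
Both $\|Q - P\|_2$ and $\|P^L(T) - P^L(T_0)\|_2$ are at most $2\delta$. Moreover, if $Py = y$, then
\[\|Qy - y - L_0^\dagger Ey\|_2 \leq 8\delta^2\|y\|_2.\]
\end{lemma}

\begin{proof}
Let $Py = y$ and $w := (I - Q)y$. The vectors $Lw$ and $LQy$ are orthogonal, so
\[(1 - \delta)\sigma\|w\|_2 \leq \|Lw\|_2 \leq \|Ly\|_2 = \|Ey\|_2 \leq \delta\sigma\|y\|_2.\]
As $P$ and $Q$ have equal rank, $\|Q - P\|_2 = \|(I - Q)P\|_2 \leq \delta/(1 - \delta) \leq 2\delta$. The same argument applied to the transposes handles the left projections.

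Now $w = Pw + L_0^\dagger L_0w$, and $L_0w = Lw + Ew = -Ey - LQy + Ew$. Therefore
\[w + L_0^\dagger Ey = P(I - Q)Py + L_0^\dagger Ew - L_0^\dagger LQy.\]
The first term on the right has norm at most $\|(I - Q)P\|_2^2\|y\|_2 \leq 4\delta^2\|y\|_2$. The second has norm at most $\delta\|w\|_2 \leq 2\delta^2\|y\|_2$. For the third, $LQy$ lies in the range of $P^L(T)$ and has norm at most $\delta\sigma\|y\|_2$, while $L_0^\dagger P^L(T_0) = 0$. Thus
\[\|L_0^\dagger LQy\|_2 = \|L_0^\dagger(P^L(T) - P^L(T_0))LQy\|_2 \leq 2\delta^2\|y\|_2.\qedhere\]
\end{proof}

We also need rough approximations to the clusters. These are supplied by the following result.

\begin{theorem}[Sinop {\cite[Theorem~3.2]{sinop}}]\label{thm:sinop}
There is a polynomial-time algorithm which takes an orthogonal projection $Q$ of rank $k$ and has the following guarantee. If $\|Q(I - P)\|_2 \leq \epsilon \leq c$, where $P$ averages over the parts of a partition $S_1, \ldots, S_k$, then it returns disjoint sets $\hat S_1, \ldots, \hat S_k$ which, suitably numbered, satisfy $|\hat S_a \cap S_a|^2 \geq (1 - C\epsilon)|\hat S_a||S_a|$ for all $a$.
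\end{theorem}

The conclusion implies $|\hat S_a \cap S_a| \geq (1 - C\epsilon)\max\{|\hat S_a|, |S_a|\}$. Taking $\epsilon = 2\delta$, we obtain an absolute constant $C_0$ such that, for sufficiently small $\delta$ and $\eta := C_0\delta$,
\begin{equation}\label{eqn:seed}
|\hat S_a \triangle S_a| \leq \eta|S_a| \qquad\text{and}\qquad |(\hat S_a \triangle S_a) \cap S_b| \leq \eta|S_b| \qquad\text{for all } a, b.
\end{equation}
The second inequality follows from the first, since $\hat S_a \cap S_b \subseteq S_b \setminus \hat S_b$ for $b \neq a$.

\begin{theorem}\label{thm:entrywise}
Suppose that $\kappa := \delta\sqrt d\log_2(4s/d) \leq c$. Number the sets in~\eqref{eqn:seed} so that $|\hat S_1| \leq \ldots \leq |\hat S_k|$. Then for each $a$, all but at most $C\delta^4|S_a|$ of the states $i \in S_a \cup \ldots \cup S_k$ satisfy
\[(Q\1_{\hat S_a})_i > \tfrac12 \iff i \in S_a.\]
\end{theorem}

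\begin{proof}
Since $2\delta \leq \kappa$, we can choose $c$ so that~\eqref{eqn:seed} holds, $\eta \leq \frac18$, and $\kappa + \eta + 2\delta \leq \frac14$. Let $y := \1_{S_a}$ and $h := \1_{\hat S_a} - y$. Write $Q\1_{\hat S_a} = y + g + v + r$, where
\begin{align*}
g &:= L_0^\dagger Ey,\\
v &:= Ph + PQ(I - P)h,\\
r &:= (Qy - y - g) + (Q - P)Ph + (I - P)Q(I - P)h.
\end{align*}

We first bound $g$ from one side. Let $N_i$ be the support of row $i$ of $T_0$. The probability that $T$ leaves the cluster of $i$ in one step from $i$ is at most
\begin{equation}\label{eqn:leak}
\sum_{j \notin N_i}T_{ij} = -\sum_{j \in N_i}E_{ij} \leq \sqrt d\,\|E\|_2 \leq \gamma, \qquad\text{where } \gamma := \sqrt d\,\delta\sigma.
\end{equation}
Hence the entries of $Ey = Ty - y$ lie in $[-\gamma, 0]$ on $S_a$ and in $[0, \gamma]$ elsewhere. Also $\|Ey\|_2^2 \leq \delta^2\sigma^2s = \gamma^2s/d$. Applying Theorem~\ref{thm:onesided} with $m = s/d$ to each diagonal block of $L_0$ gives
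\[g_i \geq -\kappa \quad\text{for } i \in S_a, \qquad\qquad g_i \leq \kappa \quad\text{for } i \notin S_a.\]

Next consider $v$. By~\eqref{eqn:seed}, $\|Ph\|_\infty \leq \eta$. The vector $PQ(I - P)h$ is constant on each cluster, and its norm is at most $2\delta\sqrt{\eta|S_a|}$. If $b \geq a$, then $|S_a| \leq \frac{1+\eta}{1-\eta}|S_b| \leq 2|S_b|$, so its value on $S_b$ is at most $2\delta\sqrt{2\eta} \leq 2\delta$ in absolute value. Thus $|v_i| \leq \eta + 2\delta$ on $S_a \cup \ldots \cup S_k$.

Finally, $\|Ph\|_2^2 \leq \|Ph\|_\infty\|h\|_1 \leq \eta^2|S_a|$ and $\|(I - P)Q(I - P)\|_2 \leq 4\delta^2$. Together with Lemma~\ref{lemma:expansion}, these give
\[\|r\|_2 \leq (8\delta^2 + 2\delta\eta + 4\delta^2)\sqrt{|S_a|} = (12 + 2C_0)\,\delta^2\sqrt{|S_a|}.\]
So $|r_i| < \frac14$ for all but $16(12 + 2C_0)^2\delta^4|S_a|$ states. At any such state in $S_a \cup \ldots \cup S_k$, the entry $y_i + g_i + v_i + r_i$ is greater than $\frac12$ if $i \in S_a$, and less than $\frac12$ otherwise.
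\end{proof}

Theorem~\ref{thm:entrywise} says nothing about clusters which precede $S_a$, so we test the small sets first.

\begin{algorithm}[H]
\caption{Recovery from the right projection}\label{alg:proj}
\begin{enumerate}
\item Obtain $\hat S_1, \ldots, \hat S_k$ from Theorem~\ref{thm:sinop}, and sort them so that $|\hat S_1| \leq \ldots \leq |\hat S_k|$.
\item Label each state $i$ with the least $a$ such that $(Q\1_{\hat S_a})_i > \frac12$, or with $k$ if there is none.
\end{enumerate}
\end{algorithm}

A state of $S_b$ receives the label $b$ unless it is exceptional in Theorem~\ref{thm:entrywise} for some $a \leq b$. This proves the following.

\begin{corollary}\label{cor:upper}
If $\delta\sqrt d\log_2(4s/d) \leq c$, then Algorithm~\ref{alg:proj} misclassifies at most $\sum_a\lfloor C\delta^4|S_a|\rfloor \leq C\delta^4n$ states of any $(s, d, \delta)$-instance. If also $C\delta^4s < 1$, it recovers every cluster exactly.
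\end{corollary}

Sparsity was used only in~\eqref{eqn:leak}. The corollary therefore also holds for dense chains in which no state leaves its cluster with probability greater than $\sqrt d\,\delta\sigma$ per step.

\section{Different clusters with identical projections}\label{sec:lower}

Each of our examples consists of two mirror-image clusters. Given nonnegative $p \times p$ matrices $A$ and $B$ whose sum is stochastic, define
\begin{equation}\label{eqn:mirror}
T := \begin{bmatrix}A & B\\ B & A\end{bmatrix}, \qquad W := A + B, \qquad M := I - A + B, \qquad \tau := \sigma_{p-1}(I - W).
\end{equation}
Thus $A$ holds the moves within a cluster, and $B$ the moves which cross to the other one.

\begin{lemma}\label{lemma:mirror}
Let $\delta < \frac12$ and $p \leq s$. Suppose that $W$ has at most $d - 1$ nonzero entries per row, that $2\|B\|_2 < \delta\tau$, and that
\[Mf = \lambda u, \qquad M^\top u = \lambda f\]
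for nonzero vectors $f, u$ and some $0 \leq \lambda \leq \tau/2$. Then the following are true:
\begin{itemize}
\item $T$ belongs to an $(s, d, \delta)$-instance whose clusters are the two halves in~\eqref{eqn:mirror}. The range of $P^R(T)$ is spanned by $(\1, \1)$ and $(f, -f)$. The range of $P^L(T)$ is spanned by $(\pi, \pi)$ and $(u, -u)$, where $\pi$ is the stationary vector of $W$.
\item If $f$ and $u$ both vanish on a set $Z$ with $1 \leq |Z| \leq p/2$, then a second instance has the same two projections and no cluster in common with the first. Every projection-based algorithm misclassifies at least $|Z|$ states in one of the two.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W_\theta := (1 - \theta)W + \theta K$, where $K$ is the permutation matrix of a $p$-cycle, and let $T_0 := W_\theta \oplus W_\theta$. For $0 < \theta < 1$ the blocks are irreducible and have at most $d$ nonzero entries per row. As $\theta \to 0$ we have $\|T - T_0\|_2 \to 2\|B\|_2$ and $\sigma \to \tau$. So any sufficiently small $\theta$ gives an $(s, d, \delta)$-instance.

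The matrix $I - T$ acts as $I - W$ on vectors $(y, y)$, and as $M$ on vectors $(y, -y)$. Since $M = I - W + 2B$, we have $\sigma_{p-1}(M) \geq \tau - 2\|B\|_2 > \tau/2$. Hence the two smallest singular values of $I - T$ are $0$ and $\lambda$, with the stated singular vectors, and all others exceed $\tau/2$.

For the second claim, exchange each state of $Z$ with its mirror image, in both $T_0$ and $T$. This permutation fixes all four spanning vectors, and hence both projections. The old and new partitions disagree in $2|Z|$ states under one matching of their parts, and in $2p - 2|Z| \geq 2|Z|$ under the other. The algorithm has the same input in both cases, so the claim follows from the triangle inequality.
\end{proof}

The two instances also share their cluster sizes and all singular values of $I - T$, so knowing these does not help. For a randomized algorithm the same bound holds in expectation.

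To control $\tau$ we use expanders. There is an absolute constant $d_0$ such that, in every order, some symmetric stochastic matrix $G$ has at most $d_0$ nonzero entries per row and satisfies $\|Gy\|_2 \leq \frac12\|y\|_2$ for all $y \perp \1$. Indeed, by Friedman's theorem~\cite{friedman}, in every large order there is a $100$-regular multigraph whose nontrivial eigenvalues are at most $2\sqrt{99} + 1$ in absolute value. In the remaining orders we use the uniform matrix. From now on $G$ denotes such a matrix, and $d_1 := d_0 + 10$.

\begin{lemma}\label{lemma:gap}
Let $\Lambda = \begin{bmatrix}D(I - G) & 0\\ -X & H\end{bmatrix}$, where $D$ is diagonal with diagonal entries at least $\frac13$, $\|X\|_2 \leq 2$, and $\|H^{-1}\|_2 \leq \beta$ for some $\beta \geq 1$. Then the second smallest singular value of $\Lambda$ is at least $1/(19\beta)$.
\end{lemma}

\begin{proof}
Let $y = (y_1, y_2)$ with $y_1 \perp \1$, and let $w = (w_1, w_2) := \Lambda y$. Then $\|y_1\|_2 \leq 6\|w\|_2$, and $y_2 = H^{-1}(w_2 + Xy_1)$ has norm at most $13\beta\|w\|_2$. So $\|y\|_2 \leq 19\beta\|\Lambda y\|_2$ on a subspace of codimension one, and the claim follows from the Courant--Fischer theorem.
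\end{proof}

\subsection{The fourth root}

\begin{theorem}\label{thm:fourth}
Let $d_1 \leq d \leq s$, $\delta < \frac12$ and $c\delta^4s \geq 1$. Every projection-based algorithm misclassifies at least $\lfloor c\delta^4s\rfloor$ states of some $(s, d, \delta)$-instance with two clusters of equal size. In this instance $T$ is irreducible, and the rows of $T_0$ and $T$ have at most $d_1$ nonzero entries. We can further require either that their columns have at most $d_1$ nonzero entries, or that $\sigma \geq 1/300$.
\end{theorem}

We will attach two copies of a substochastic matrix $Y$ to an expander. The left singular vector will take large opposite values on the two copies, so that their effects on the expander cancel exactly. These values raise the right singular vector on one copy, and lower it all the way to zero on the other.

\begin{proof}
\emph{The matrix $Y$.} Let $q := \lceil(800/\delta)^4\rceil$ and $m := \lfloor s/(12q)\rfloor$. With $c := 1/(24 \cdot 800^4)$ we have $m \geq \lfloor c\delta^4s\rfloor \geq 1$. Let $Y$ be the direct sum of $m$ copies of one of the following substochastic matrices of order $q + 1$, and put $\Gamma := (I - Y)^{-1}$. We list the nonzero entries of one copy.
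\begin{itemize}
\item \emph{Star.} $Y_{j,q+1} = q^{-1/2}$ for $j \leq q$. Here $\Gamma = I + Y$, so $\|\Gamma\|_2 \leq 2$ and $(\Gamma\Gamma^\top\1)_{q+1} > q^{1/2}$.
\item \emph{Path.} $Y_{j,j+1} = 1$ for $j < q$, $Y_{q,q+1} = q^{-1/2}$, and $Y_{q+1,q+1} = 1 - 1/q$. The nonzero entries of $\Gamma$ are $\Gamma_{ij} = 1$ for $i \leq j \leq q$, $\Gamma_{i,q+1} = \sqrt q$ for $i \leq q$, and $\Gamma_{q+1,q+1} = q$. The Frobenius norm of one block gives $\|\Gamma\|_2 \leq 2q$, and $(\Gamma\Gamma^\top\1)_{q+1} > q^{5/2}$.
\end{itemize}
Let $N := m(q + 1)$ be the order of $Y$, and define
\[\lambda := \|\Gamma\Gamma^\top\1\|_\infty^{-1/2}, \qquad \psi := \lambda\Gamma^\top\1, \qquad \phi := \lambda\Gamma\psi, \qquad r := (I - Y)\1.\]
In both cases $\Gamma \geq I$ entrywise, so $\|\Gamma\|_2 \geq 1$, and
\begin{equation}\label{eqn:small}
\lambda\|\Gamma\|_2 < 2q^{-1/4} \leq \delta/400.
\end{equation}
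The entries of $\phi$ lie in $(0, 1]$, and the set $J := \{j : \phi_j = 1\}$ meets every block of $Y$. Thus $|J| \geq m$.

\emph{The chain.} The states of one cluster are
\[U := \{1, \ldots, 3N\}, \qquad R^\pm := \{j^\pm : 1 \leq j \leq N\}, \qquad Z := \{j^0 : j \in J\}.\]
There are $p = 5N + |J| \leq 12mq \leq s$ of them, and $|Z| \leq p/2$. For $i \in U$ and $j := \lceil i/3\rceil$, define $\alpha_i > 0$ by
\[\alpha_i^2 := 1 + \frac{\phi_j(1 + \phi_j) + (2 - \phi_j)(1 - \phi_j)}3 \in \left[\frac32, \frac53\right],\]
and let $D_\alpha := \operatorname{diag}(\alpha)$. With the same convention for $j$, the rows indexed by $U$ are given by
\[A_{UU} := I - D_\alpha^{-1}\left(\tfrac12(I - G) + \lambda I\right), \qquad B_{i,j^+} := \frac{\lambda\phi_j}{3\alpha_i}, \qquad B_{i,j^-} := \frac{\lambda(2 - \phi_j)}{3\alpha_i}.\]
These entries are nonnegative, and they leave probability $\lambda/(3\alpha_i)$ unassigned in row $i$. Add half of it to $A$ and half to $B$, in column $j^0$ if $j \in J$ and in column $j^-$ otherwise. This addition has no effect on $M$.

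All remaining moves belong to $A$. Inside each of $R^+$ and $R^-$ the chain moves according to $Y$. With the remaining probability $r_j$, the state $j^\pm$ moves to $3j \in U$. The state $j^0$ moves to $j^-$ with probability one.

Now $W$ is stochastic. Every state outside $U$ can be entered from a copy of $U$ and leads back to one, and the added entries connect the two copies of $U$. So $T$ is irreducible. The claimed bounds on the rows, and in the path case on the columns, can be read off from the construction.

\emph{The singular vectors.} Listing the states in the order $U, R^+, R^-, Z$, put
\[f := (\1,\ \1 + \phi,\ \1 - \phi,\ 0), \qquad u := (\alpha,\ \psi,\ -\psi,\ 0).\]
The four parts of $Mf$ are
\begin{align*}
(Mf)_i &= \frac\lambda{\alpha_i} + \frac{\lambda\phi_j}{3\alpha_i}(1 + \phi_j) + \frac{\lambda(2 - \phi_j)}{3\alpha_i}(1 - \phi_j) = \lambda\alpha_i \qquad (i \in U),\\
(Mf)_{R^\pm} &= (I - Y)(\1 \pm \phi) - r = \pm\lambda\psi,\\
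(Mf)_{j^0} &= -(1 - \phi_j) = 0 \qquad (j \in J).
\end{align*}
So $Mf = \lambda u$. In $M^\top u$, the rows $j^+$ and $j^-$ contribute $-r_j\psi_j$ and $r_j\psi_j$ to the coordinate $3j$, and these cancel. The rows in $Z$ contribute nothing. Therefore
\begin{align*}
(M^\top u)_U &= \left(\tfrac12(I - G) + \lambda I\right)\1 = \lambda\1,\\
(M^\top u)_{R^+} &= (I - Y)^\top\psi + \lambda\phi = \lambda(\1 + \phi),\\
(M^\top u)_{R^-} &= -(I - Y)^\top\psi + \lambda(2 \cdot \1 - \phi) = \lambda(\1 - \phi),
\end{align*}
and $(M^\top u)_Z = 0$. So $M^\top u = \lambda f$.

\emph{The gap.} Obtain $W_*$ from $W$ by turning every move out of $U$ into a self-loop. The matrix $W - W_*$ has absolute row sums at most $2\lambda$ and absolute column sums at most $3\lambda$, so $\|W - W_*\|_2 \leq \sqrt6\lambda \leq 3\lambda$. Likewise $B$ has row sums at most $\lambda$ and column sums at most $3\lambda$, so $\|B\|_2 \leq 2\lambda$.

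The matrix $I - W_*$ has the form in Lemma~\ref{lemma:gap}, with $D = \frac12D_\alpha^{-1}$ and $\|X\|_2 \leq \sqrt2$. The inverse of its lower right block maps $(w_+, w_-, w_0)$ to $(\Gamma w_+,\ \Gamma w_-,\ w_0 + (\Gamma w_-)_J)$, so we may take $\beta = 3\|\Gamma\|_2$. By~\eqref{eqn:small},
\[\tau \geq \frac1{57\|\Gamma\|_2} - 3\lambda \geq \frac1{100\|\Gamma\|_2}, \qquad\text{and hence}\qquad 2\|B\|_2 \leq 4\lambda < \delta\tau.\]
In particular $\lambda \leq \tau/2$. Lemma~\ref{lemma:mirror} now applies, with $|Z| \geq m$. For the star we have $\tau \geq 1/200$, so $\sigma \geq 1/300$ when $\theta$ is small.
\end{proof}

\subsection{The degree and the logarithm}

The second term in~\eqref{eqn:main} arises when a small leak is repeated along a path of logarithmic length.

\begin{theorem}\label{thm:log}
Let $d_1 \leq d \leq s$ and $\delta < \frac12$.
\begin{itemize}
\item If $\delta \geq 1300/(\sqrt d\log_2(4s/d))$, then there are two $(s, d, \delta)$-instances with the same projections and no cluster in common.
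\item If $\delta \geq 430/\sqrt d$, then there are two such instances with the same matrix $T$.
\end{itemize}
Each of these instances has two clusters of equal size.
\end{theorem}

\begin{proof}
Let $m := \lfloor d/4\rfloor$, let $h$ be an integer with $1 \leq h \leq \log_2(2s/d)$, and put $\gamma := 1 - 2^{-1/h} \leq 1/h$. One cluster consists of a complete binary tree with $h$ levels, together with disjoint sets $U_v$ of size $m$, one for each vertex $v$ of the tree. It has $(2^h - 1)(m + 1) \leq s$ states.

On $U := \bigcup_vU_v$ the chain moves according to $G$. With probability $1 - \gamma$, a vertex $v$ moves to a uniformly random child, or to a uniformly random state of $U_v$ if $v$ is a leaf. These moves form $A$. With probability $\gamma$, the vertex $v$ moves to a uniformly random state in the mirror image of $U_v$. These moves form $B$. Each row of $W$ has at most $\max\{d_0, m + 2\} \leq d - 1$ nonzero entries.

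The rows of $W$ indexed by the tree have disjoint supports. Hence $\|B\|_2 = \gamma/\sqrt m$, the tree-to-$U$ block of $W$ has norm at most $1$, and the tree-to-tree block has norm at most $1/\sqrt2$. Lemma~\ref{lemma:gap} with $\beta = 4$ gives $\tau \geq 1/76$. Since $m \geq d/8$, the condition $2\|B\|_2 < \delta\tau$ holds whenever $\delta \geq 430/(h\sqrt d)$.

Let $u := \1_U$. Let $f$ equal $1$ on $U$, and equal $f_t := 2(1 - \gamma)^t - 1$ at a vertex whose subtree has $t$ levels. Then $M^\top u = 0$. Also $f_0 = 1$ and $f_t = (1 - \gamma)f_{t-1} - \gamma$, which says that $Mf = 0$. Both vectors vanish at the root, so Lemma~\ref{lemma:mirror} applies with $\lambda = 0$ and $Z$ consisting of the root.

For the first claim take $h = \lfloor\log_2(2s/d)\rfloor \geq \frac13\log_2(4s/d)$. For the second take $h = 1$. Then $\gamma = \frac12$, so the root and its mirror image have equal rows and zero columns in $T$. Exchanging them does not change $T$.
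\end{proof}

\begin{corollary}\label{cor:main}
Equation~\eqref{eqn:main} holds for all $d_1 \leq d \leq s$. If moreover $Cs^{-1/4} \leq \delta \leq c/(\sqrt d\log_2(4s/d))$, then the best projection-based algorithm misclassifies a $\Theta(\delta^4)$ fraction of the states on its worst $(s, d, \delta)$-instance.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:upper} gives both guarantees. Theorems~\ref{thm:fourth} and~\ref{thm:log} bound $\delta^*$ by constant multiples of the two terms in~\eqref{eqn:main}. (If such a multiple is at least $\frac12$, that bound is trivial.) The instance in Theorem~\ref{thm:fourth} has $n \leq 2s$, so the fraction misclassified there is $\Omega(\delta^4)$.
\end{proof}

\subsection{Column distances and the left projection}\label{sec:distance}

One more example shows that the test in Algorithm~\ref{alg:proj} cannot be replaced by the test in~\cite{cole}. Let a cluster consist of a set $U$ of $N := s - 1$ states and one further state $o$. Put $\rho := N^{-1/2}$, and for $0 \leq x \leq \rho$ let
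\[A := \begin{bmatrix}(1 - \rho - x)G & \rho\1\\ 0 & 1\end{bmatrix}, \qquad B := \begin{bmatrix}xG & 0\\ 0 & 0\end{bmatrix}.\]
The only nonzero block of $(I - W)(I - W)^\top$ is $(I - (1 - \rho)G)^2 + \frac1N\1\1^\top$, whose eigenvalues are at least $\frac14$. Thus $\tau \geq \frac12$. For $4x < \delta < \frac12$, the first part of Lemma~\ref{lemma:mirror} applies with $\lambda = 0$, $f = (\1,\ 1 + 2x/\rho)$ and $u = \pi = (0, 1)$. There are three consequences.

First, take $x = \rho$. The vector $(f, -f)$ equals $3$ at $o$, $1$ on $U$, and $-1$ on the mirror image of $U$. A column of $Q$ indexed by $U$ is then exactly as far from column $o$ as from a column indexed by the mirror image of $U$. So~\cite[Algorithm~1]{cole}, which compares these distances with a cutoff, fails for every cutoff once $\delta > 4/\sqrt{s - 1}$, even when $d = d_1$.

Second, take $x = 0$, which is allowed for every $\delta > 0$. Then $P^L(T)$ is the coordinate projection onto $o$ and its mirror image, so it is unchanged by any permutation of the other $2N$ states. The left projection alone therefore gives no exact recovery guarantee at any $\delta > 0$. The remark in~\cite{cole} that it may be used in place of the right projection needs a further hypothesis, such as $T_0$ being doubly stochastic.

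Third, $(I - W)^\dagger\1_U$ has the entry $-N^{3/2}/(N + 1)$ at $o$. The pseudoinverse is continuous on matrices of fixed rank, so nearly the same is true of the irreducible matrix $W_\theta$ for small $\theta$. Hence Theorem~\ref{thm:onesided} has no two-sided version.

\section{Recovery from the whole matrix}\label{sec:cuts}

It remains to show that the information missing from the projections is present in $T$. We correct the sets $\hat S_a$ by a minimum cut, an idea used for graph partitioning by Andersen and Lang~\cite{andersenlang}. Our edge weights are the \emph{squares} of the transition probabilities. For disjoint sets $X$ and $X'$, let
\[w(X, X') := \sum_{i \in X,\ j \in X'}(T_{ij}^2 + T_{ji}^2).\]

\begin{theorem}\label{thm:cuts}
Consider an $(s, d, \delta)$-instance with $\delta \leq c/\sqrt d$. Let $\mu := \sigma_{n-k}(L)^2/(12d)$, and let $\hat S_a$ be as in~\eqref{eqn:seed}. Then $S_a$ is the unique minimizer of $F(X) := w(X, X^c) + \mu|X \triangle \hat S_a|$.
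\end{theorem}

\begin{proof}
Choose $c$ so that $\eta \leq \frac18$ and $\delta^2 < 1/(64d)$. By Weyl's inequalities, $\sigma^2/(16d) \leq \mu \leq \sigma^2/(8d)$. The squared entries of $E$ in any one row and any one column total at most $2\delta^2\sigma^2$. In particular, this bounds the weight from any state to all the other clusters.

Let $X \subseteq S_b$ with $|X| \leq |S_b|/2$. Up to sign, each entry of $L_0\1_X$ is a sum of at most $d$ entries $(T_0)_{ij}$ with $i, j \in S_b$ separated by $X$. Summing over all such ordered pairs, the Cauchy--Schwarz inequality gives
\[\frac{\sigma^2|X|}2 \leq \|L_0\1_X\|_2^2 \leq d\sum(T_0)_{ij}^2 \leq 2d\sum(T_{ij}^2 + E_{ij}^2).\]
It follows that
\begin{equation}\label{eqn:expand}
w(X, S_b \setminus X) \geq \left(\frac1{4d} - 2\delta^2\right)\sigma^2|X|.
\end{equation}

Now let $X$ be any set of states, and put $X_b := (X \triangle S_a) \cap S_b$. Separating the pairs within clusters, the pairs between clusters, and the penalty term, and using~\eqref{eqn:seed} for the last of these, we get
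\[F(X) - F(S_a) \geq \sum_b\Big(w(X_b, S_b \setminus X_b) - 2\delta^2\sigma^2|X_b| + \mu\big(|X_b| - 2\min\{|X_b|, \eta|S_b|\}\big)\Big).\]
If $0 < |X_b| \leq |S_b|/2$, then by~\eqref{eqn:expand} the $b$th term is at least $(\frac1{8d} - 4\delta^2)\sigma^2|X_b| > 0$. If $|X_b| > |S_b|/2$, it is at least $(\mu(1 - 4\eta) - 2\delta^2\sigma^2)|X_b| \geq (\frac1{32d} - 2\delta^2)\sigma^2|X_b| > 0$. So $F(X) > F(S_a)$ unless $X = S_a$.
\end{proof}

Given $T$, $k$ and $d$, the minimization can be carried out in polynomial time as follows.

\begin{algorithm}[H]
\caption{Recovery from the whole matrix}\label{alg:cuts}
Obtain $\hat S_1, \ldots, \hat S_k$ from Theorem~\ref{thm:sinop}. For each $a$, take the graph with edge weights $T_{ij}^2 + T_{ji}^2$. Join a source to every state of $\hat S_a$ and a sink to every other state, by edges of weight $\mu$. Return the source side of a minimum cut.
\end{algorithm}

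By the second part of Theorem~\ref{thm:log}, no algorithm can always name even one cluster exactly when $\delta \geq 430/\sqrt d$. The threshold for algorithms which see $T$ is thus $\Theta(d^{-1/2})$. At $d = s$, this shows that the order $s^{-1/2}$ in~\cite{cole} is optimal in the worst case, whether one asks for all of the clusters or for a single one.

\section{Concluding remarks}

Theorem~\ref{thm:fourth} provides bounded in-degree or a constant value of $\sigma$, but not both at once. We do not know whether the threshold is still of order $s^{-1/4}$ when both are imposed. It would also be interesting to interpolate between Corollary~\ref{cor:main} and Theorem~\ref{thm:cuts}: for bounded $d$, how many singular vectors of $I - T$ beyond the bottom $k$ must an algorithm see in order to tolerate a constant $\delta$?

\end{document}
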